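\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal D}
\newcommand{\PP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Traj}{Traj}
\DeclareMathOperator{\intr}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\title{Infinitesimal Generators of Non-Lipschitz\\ Monotone Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time invariant control systems with step function inputs on open subsets of $\R^n$ that preserve the order induced by a closed, convex, pointed cone with nonempty interior. A system is given only by its transition map, which is continuous in time but may be discontinuous in the state. We prove that all such systems have infinitesimal generators if and only if the cone has no half-line as a direct summand. In that case all trajectories are Lipschitz, and the generators are, up to null sets, exactly the measurable vector fields that satisfy the tangent cone condition of Angeli and Sontag. Two further results allow half-line summands, and so cover the orthant. Every locally bounded measurable field satisfying the tangent cone condition admits a monotone system made of Filippov solutions. We also characterize the generators of the monotone systems that compress volume at a bounded rate.
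\end{abstract}

\section{Introduction}\label{intro}

A control system is monotone when larger initial states and larger inputs produce larger states at all later times. The property has strong consequences for asymptotic behavior and for interconnections (see \cite{AS03,S95}), and it is useful in practice because it can be read off from the vector field. Suppose that the states are ordered by a cone $K$ and that
\begin{equation}\label{ode}
\dot x=f(x,u)
\end{equation}
has a continuous right side that is locally Lipschitz in $x$. Extending the comparison theorems of M\"uller, Kamke, and Volkmann (see \cite{K32,V72}), Angeli and Sontag \cite{AS03} proved, under a mild condition on the state space, that (\ref{ode}) is monotone if and only if
\begin{equation}\tag{T}\label{T}
x\preceq y,\quad u\preceq w\qquad\Longrightarrow\qquad f(y,w)-f(x,u)\in T_K(y-x),
\end{equation}
where $T_K$ is the tangent cone of $K$.

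Without the Lipschitz hypothesis, both directions run into trouble already on the line. The equation $\dot x=\sqrt{|x|}$ satisfies (\ref{T}), yet some of its solutions overtake others. Conversely, if $h$ is an increasing homeomorphism of $\R$ with $h'=0$ almost everywhere, then the flow $h(h^{-1}(x)+t)$ is monotone but has no vector field on which (\ref{T}) could be tested.

Malisoff \cite{M04} took up the problem of characterizing monotonicity infinitesimally for dynamics that are discontinuous in the state. He treated Lipschitz fields whose components are multiplied by set valued disturbances, by proving strong invariance of the order relation for two stacked copies of the dynamics. That approach asks that \emph{all} trajectories with ordered data be ordered. For a pointed cone this forces uniqueness of trajectories, which discontinuous equations often lack. We start instead from the transition map, and separate the problem into two questions. Does (\ref{T}) produce a monotone system when $f$ has no continuity at all? And does every monotone system come from a vector field satisfying (\ref{T})?

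Our main result, Theorem \ref{main}, shows that the answer to the second question depends only on the shape of the cone. Let $K$ be closed, convex, and pointed, with nonempty interior, and let the inputs be step functions. If $K$ is not the direct sum of a half-line and another cone, then every monotone system with continuous trajectories has Lipschitz trajectories, and they solve an equation (\ref{ode}) for which (\ref{T}) holds. Thus the scalar flow above is the only obstruction. For the same cones, every measurable field satisfying (\ref{T}) generates a monotone system. This determines the class of generators, as K\=omura's theorem \cite{K69} does for contraction semigroups, although here a generator need not determine its system. The cones covered include the Lorentz cones in dimension at least three and the positive semidefinite matrices of order at least two.

The first question has a positive answer whether or not $K$ has a half-line summand. If $f$ is measurable and locally bounded in $x$ and satisfies (\ref{T}), then Filippov solutions can be selected so as to obey both the semigroup law and the order (Theorem \ref{gen}). Half-line summands also cause no harm in the second question if the system compresses volume at a bounded rate (Theorem \ref{volthm}). This gives a characterization of generators that applies to cooperative systems.

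Section \ref{hyp} gives our hypotheses and several examples. Section \ref{results} states Theorems \ref{gen} and \ref{main} and compares them with earlier work, and Section \ref{proofs} proves them. Section \ref{volume} treats the volume bound. The appendix collects the standard facts that we use.

\section{Monotonicity Hypothesis and Examples}\label{hyp}

Throughout, $X\subseteq\R^n$ is a nonempty open set, and $K\subseteq\R^n$ is a closed convex cone with $K\cap(-K)=\{0\}$ and nonempty interior. We fix $e\in\intr K$. We write $x\preceq y$ if $y-x\in K$, and $[x,y]=\{z:x\preceq z\preceq y\}$. Let $K^*$ be the dual cone and set
\[
\PP_K=\{(v,\ell)\in K\times K^*:\ip{\ell}{v}=0\}.
\]
For $v\in K$, the tangent cone is
\[
T_K(v)=\{q:\ip{\ell}{q}\ge0\text{ whenever }(v,\ell)\in\PP_K\}.
\]
We write $B(x,r)$ for the open Euclidean ball, $B_r=B(0,r)$, $\vol$ for outer Lebesgue measure, and $\mathcal H^{n-1}$ for Hausdorff measure. Measurable means Lebesgue measurable.

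We say that $K$ has a \emph{half-line summand} if $K=[0,\infty)\times K'$ in some linear coordinates. Such a half-line is an extreme ray outside the span of the other extreme rays. The orthant has half-line summands. The positive semidefinite cones of order at least two have none, since none of their extreme rays is isolated. The cone $\{(s,x):s\ge\nu(x)\}$ has none for any norm $\nu$ on $\R^d$ with $d\ge2$, because $(1,x)=(1,y)+(1,-y)-(1,-x)$ for extreme points $x\ne\pm y$ of the unit ball.

The input values form an arbitrary nonempty partially ordered set $(U,\preceq)$. An \emph{input} is a right continuous step function $\alpha:[0,|\alpha|)\to U$ with finitely many steps and finite length $|\alpha|\ge0$. We write $\alpha_t$ for its restriction to $[0,t)$, $\alpha\beta$ for $\alpha$ followed by $\beta$, and $u^t$ for the constant input $u$ of length $t$. The relation $\alpha\preceq\beta$ means that $|\alpha|=|\beta|$ and $\alpha(t)\preceq\beta(t)$ for all $t$.

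A \emph{control system} is a map $\phi:\D\to X$, defined on a set $\D$ of pairs $(x,\alpha)$ with $x\in X$, that satisfies the following conditions.
\begin{itemize}
\item[$(S_1)$] If $(x,\alpha\beta)\in\D$, then $(x,\alpha)$ and $(\phi(x,\alpha),\beta)$ lie in $\D$, and $\phi(x,\alpha\beta)=\phi(\phi(x,\alpha),\beta)$.
\item[$(S_2)$] If $(x,\alpha)\in\D$, then the \emph{trajectory} $t\mapsto\phi(x,\alpha_t)$ is continuous on $[0,|\alpha|]$ and starts at $x$.
\item[$(S_3)$] For each $u\in U$ and each compact $Q\subseteq X$, there is a $T>0$ with $Q\times\{u^T\}\subseteq\D$.
\end{itemize}
We write $\phi^u_t(x)=\phi(x,u^t)$. If $U$ is a single point, then $\phi$ is a local semiflow. No continuity or measurability in $x$ or $u$ is assumed. The system is \emph{monotone} if
\begin{itemize}
\item[$(M)$] $\phi(x,\alpha)\preceq\phi(y,\beta)$ whenever $x\preceq y$, $\alpha\preceq\beta$, and both sides are defined.
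\end{itemize}
A map $f:X\times U\to\R^n$ is a \emph{generator} of $\phi$ if, for each $u$,
\begin{equation}\label{limit}
\lim_{t\downarrow0}\frac{\phi^u_t(x)-x}{t}=f(x,u)
\end{equation}
for almost every (a.e.) $x\in X$. We call the generator \emph{regular} if it also has these properties:
\begin{itemize}
\item[$(R_1)$] Each $f(\cdot,u)$ is locally bounded. At every point outside some set of $\sigma$-finite $\mathcal H^{n-1}$ measure, depending on $u$, it is continuous and (\ref{limit}) holds.
\item[$(R_2)$] Every trajectory $y(t)=\phi(x,\alpha_t)$ is Lipschitz and satisfies $\dot y(t)=f(y(t),\alpha(t))$ for a.e.\ $t$.
\item[$(R_3)$] Condition (\ref{T}) holds for all $x,y\in X$ and $u,w\in U$.
\end{itemize}
We say that (\ref{T}) holds \emph{almost everywhere} if there are null sets $N_u\subseteq X$ such that it holds whenever $x\notin N_u$ and $y\notin N_w$.

If each $f(\cdot,u)$ is measurable and locally bounded, we set
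\[
F(x,u)=\bigcap_{r>0}\ \bigcap_{\vol N=0}\overline{\rm co}\,f\big((X\cap B(x,r))\setminus N,u\big).
\]
The \emph{Filippov solutions} of (\ref{ode}) are the locally absolutely continuous solutions of $\dot y\in F(y,\alpha(t))$ in $X$. Let $\D_f$ be the set of pairs $(x,\alpha)$ for which every noncontinuable Filippov solution starting at $x$ exists on all of $[0,|\alpha|]$. We write $\Traj(x,\alpha)$ for the set of these solutions. If $X=\R^n$ and each $f(\cdot,u)$ has linear growth, then $\D_f$ contains all pairs.

\begin{example}\label{gates}
Let $K=[0,\infty)^4$, $s_i={\rm sign}(x_i)$, and
\[
f(x)=\big(-s_1,\ -s_2,\ \min\{s_1,s_2\},\ \max\{s_1,s_2\}\big).
\]
Condition (\ref{T}) holds because $f_i$ is nondecreasing in $x_j$ for $j\ne i$. Filippov solutions from the origin keep $x_1=x_2=0$. They also keep $x_3+x_4=0$, since $\sum_if_i=0$. Among them are $(0,0,-\theta t,\theta t)$ for $0\le\theta\le1$. Distinct solutions from the origin are therefore incomparable, and there is no greatest or least one. A monotone system cannot be built from extremal solutions here.
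\end{example}

\begin{example}\label{jump}
Fix $\ell\in K^*\setminus\{0\}$. Let $\phi_t(x)=x+te$ if $\ip{\ell}{x}\ge0$, and $\phi_t(x)=x$ otherwise. This is a monotone semiflow. It is discontinuous in $x$, and every generator is discontinuous along a hyperplane. Hence the dimension $n-1$ in $(R_1)$ cannot be lowered.
\end{example}

\begin{example}\label{axis}
Let $K=\{(s,z)\in\R\times\R^2:s\ge\|z\|\}$ and $|a|\le1$. Let each point move straight to the axis $z=0$ at unit speed, and then along the axis with velocity $a$. That is,
\[
\phi_t(s,z)=\big(s+a(t-\|z\|)^+,\ z_t\big),\qquad z_t=(\|z\|-t)^+z/\|z\|,
\]
with $z_t=0$ if $z=0$. This semiflow is monotone because
\[
\|z_t-z'_t\|+\big|(t-\|z\|)^+-(t-\|z'\|)^+\big|\le\|z-z'\|.
\]
Indeed, if both norms are at least $t$, the inequality says that radial shrinkage is nonexpansive. Otherwise its left side is $\big|\|z\|-\|z'\|\big|$. For every $a$, the field $(0,-z/\|z\|)$ is a generator. Thus a generator, which is defined only up to a null set, need not determine the system. For $a\ne0$, motion along the axis is not a Filippov solution, and $(R_2)$ holds with the value $(a,0)$ assigned on the axis.
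\end{example}

\begin{example}\label{singular}
Let $K=[0,\infty)\times K'$, and let $h$ be an increasing homeomorphism of $\R$ with $h'=0$ a.e. Then $h$ maps a set of full measure onto a null set. Taking complements shows that $h^{-1}$ does the same, so $(h^{-1})'=0$ a.e. The flow
\[
\phi_t(s,z)=\big(h(h^{-1}(s)+t),\,z\big)
\]
is jointly continuous and monotone. No trajectory is absolutely continuous on an interval of positive length. The first component of the quotient in (\ref{limit}) tends to $+\infty$ wherever $(h^{-1})'(s)=0$, so there is no generator.
\end{example}

\section{Statement and Discussion of Main Results}\label{results}

\subsection{Sufficient Conditions for Monotone Realizations}

Our first theorem applies to every cone $K$ allowed in Section \ref{hyp}.

\begin{theorem}\label{gen}
Assume that each $f(\cdot,u)$ is measurable and locally bounded, and that (\ref{T}) holds almost everywhere. Then there is a monotone control system with domain $\D_f$ all of whose trajectories are Filippov solutions of (\ref{ode}).
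\end{theorem}

For a monotone system, $x\preceq y$, $u\preceq w$, and small $t>0$, condition $(M)$ gives
\begin{equation}\label{dq}
\frac{\phi^w_t(y)-y}{t}-\frac{\phi^u_t(x)-x}{t}\ \in\ \frac{K-(y-x)}{t}\ \subseteq\ T_K(y-x).
\end{equation}
If $f(\cdot,u)$ is continuous at $x$, then every Filippov solution from $x$ with constant input $u$ has initial velocity $f(x,u)$. Letting $t\downarrow0$ in (\ref{dq}) gives the necessity in the next statement, and Theorem \ref{gen} gives the sufficiency. It covers the usual piecewise continuous models, with or without sliding modes.

\begin{corollary}\label{pw}
Let each $f(\cdot,u)$ be locally bounded and continuous a.e. There is a monotone control system made of Filippov solutions of (\ref{ode}) if and only if (\ref{T}) holds whenever $x$ and $y$ are continuity points of $f(\cdot,u)$ and $f(\cdot,w)$, respectively. Every such system has $f$ as a generator.
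\end{corollary}

\subsection{Characterization of Generators}

Part (i) of our main theorem assumes no differential equation. Part (ii) assumes neither continuity nor boundedness.

\begin{theorem}\label{main}
If $K$ has no half-line summand, then:
\begin{itemize}
\item[(i)] Every monotone control system has a regular generator. In particular, all of its trajectories are Lipschitz.
\item[(ii)] Every $f:X\times U\to\R^n$ that is measurable in $x$ and satisfies (\ref{T}) at all points is a generator of a monotone control system.
\end{itemize}
If $K$ has a half-line summand, then for every $X$ and $U$ there is a monotone control system with no generator, none of whose trajectories of positive duration is absolutely continuous.
\end{theorem}

Thus, when $K$ has no half-line summand, the generators of monotone systems are exactly the fields that are measurable in $x$ and satisfy (\ref{T}) after each $f(\cdot,u)$ is changed on a null set.

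\begin{remark}
Measurability cannot be dropped from (ii). Let $K$ be the Lorentz cone, let $D$ be a nonzero derivation of the field $\R$, and set $f(x)=(Dx_1,\ldots,Dx_n)$. Applying $D$ to $v_1^2-\sum_{i>1}v_i^2=0$ shows that $\ip{\ell}{f(x+v)-f(x)}=0$ for all $(v,\ell)\in\PP_K$. Hence (\ref{T}) holds. But $f$ is not measurable, whereas generators of monotone systems are.
\end{remark}

\subsection{Relationship to Known Results}\label{compare}

The characterization in \cite{AS03} assumes a locally Lipschitz field. In \cite{M04}, the velocity sets always contain $0$, so constant trajectories are always present. Since monotonicity in the sense of that paper forces uniqueness when the order comes from a pointed cone, the monotone systems it describes for such orders are stationary. Corollary \ref{pw} gives a tangent cone characterization that allows both motion and nonuniqueness.

Comparison results for Carath\'eodory equations, such as those in \cite{B26,LNO20}, keep continuity in the state. Biles and Schechter \cite{BS00} solve discontinuous quasimonotone systems for the coordinatewise order, under one sided continuity conditions. Lions and Seeger \cite{LS23} construct maximal and minimal flows for that order when $\partial_jf_i\ge-C\delta_{ij}$, allowing time dependence, and prove that these flows agree a.e. Theorem \ref{gen} asserts no uniqueness. On the other hand, it needs no lattice structure and no condition on the diagonal derivatives, and it covers Example \ref{gates}. General semiflow selection theorems \cite{CK20} provide the semigroup law but not $(M)$. Our selection combines Zorn's lemma with a refinement of partitions modeled on Nisio's construction \cite{N76}.

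All of these works start from a given dynamics. The closest relatives of Theorem \ref{main}(i) are the differentiability theorems for contraction semigroups in Hilbert spaces \cite{K69} and in finite dimensional normed spaces \cite{CL71}, and those for smooth groups and holomorphic semigroups \cite{BM45,BP78}. There the transition maps have spatial regularity from the outset, while ours may jump. A semigroup $S_t$ that is nonexpansive for a norm $\nu$ on $\R^d$, $d\ge2$, is a special case of ours, since $(s,x)\mapsto(s,S_tx)$ is monotone for the cone $\{s\ge\nu(x)\}$. From \cite{BM45,BP78} we borrow the idea of comparing one long displacement with a sum of short ones.

The condition on half-line summands is known from the theory of order \emph{isomorphisms}. By work of Alexandrov \cite{A67} and of Artstein-Avidan and Slomka \cite{AAS12}, it decides whether all order isomorphisms of $\R^n$ are affine; see \cite{LGI19} for the history and for extensions. That theory uses the fact that isomorphisms preserve extreme half-lines. Our maps need not be injective or reflect the order, and they need not preserve such half-lines. We use the condition differently, as the ellipticity of a system of differential inequalities. The fine properties of functions whose directional derivatives along an elliptic family are measures are studied in \cite{AR20}. Lemmas \ref{spread} and \ref{osclem} use the sign of these derivatives to get bounds at every point. They parallel known properties of monotone operators in the sense of Minty \cite{AA99}.

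\section{Proof of Main Results}\label{proofs}

We fix a free ultrafilter on $\N$ and write $\lim^*_k$ for limits along it.

\subsection{Proof of Theorem \ref{gen}}\label{genproof}

Call a map $\Psi:\D_f\to X$ \emph{admissible} if it satisfies $(M)$ and if $t\mapsto\Psi(x,\alpha_t)$ belongs to $\Traj(x,\alpha)$ for every $(x,\alpha)\in\D_f$. The sets $\Traj(x,\alpha)$ are compact by Lemma \ref{fil}. By Tychonoff's theorem, the admissible maps therefore form a compact set for pointwise convergence. We order this set pointwise. Every increasing net in it converges, because each cluster point is the least upper bound of the net.

If $(x,\alpha\beta)\in\D_f$, then $(x,\alpha)\in\D_f$, and $(z,\beta)\in\D_f$ for every endpoint $z$ of an element of $\Traj(x,\alpha)$. Also, $\D_f$ satisfies $(S_3)$ by local boundedness. It therefore suffices to find an admissible map for which equality holds in
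\begin{equation}\label{sub}
\Psi(x,\alpha\beta)\ \preceq\ \Psi(\Psi(x,\alpha),\beta)\qquad\text{for all }(x,\alpha\beta)\in\D_f.
\end{equation}

\begin{claim}
Some admissible map satisfies (\ref{sub}).
\end{claim}

\begin{proof}
Let $f^k(\cdot,u)$ be the convolution of $f(\cdot,u)$ with a standard nonnegative mollifier supported in $B_{1/k}$. It is defined on $X_k=\{x:\overline{B(x,1/k)}\subseteq X\}$. If $x\preceq y$ in $X_k$ and $u\preceq w$, then
\[
f(y-z,w)-f(x-z,u)\in T_K(y-x)\quad\text{for a.e. }z\in B_{1/k}.
\]
Averaging shows that $f^k$ satisfies (\ref{T}) on $X_k$. By Lemma \ref{smooth}, its transition map $\psi^k$ is monotone. Lemma \ref{fil} then shows that $\psi=\lim^*_k\psi^k$ is well defined on $\D_f$ and admissible.

The map $\psi$ may be discontinuous, so the semigroup law need not pass to this limit. Set
\[
\psi^+(x,\alpha)=\lim_{\delta\downarrow0}\psi(x+\delta e,\alpha).
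\]
The values on the right are monotone in $\delta$. By Lemma \ref{fil}, they are defined for small $\delta$, and their trajectories approach $\Traj(x,\alpha)$. Hence the limit exists and $\psi^+$ is admissible.

Let $(x,\alpha\beta)\in\D_f$ and $z=\psi^+(x,\alpha)$. Take $\eta>0$ small enough that $(z+\eta e,\beta)\in\D_f$. For small $\delta$, we have $z+\eta e-\psi(x+\delta e,\alpha)\in\intr K$. Hence $\psi^k(x+\delta e,\alpha)\preceq z+\eta e$ for all $k$ in some set of the ultrafilter. For large $k$ in that set,
\[
\psi^k(x+\delta e,\alpha\beta)=\psi^k\big(\psi^k(x+\delta e,\alpha),\beta\big)\preceq\psi^k(z+\eta e,\beta).
\]
Taking $\lim^*_k$, then letting $\delta\downarrow0$, and then letting $\eta\downarrow0$ gives (\ref{sub}) for $\psi^+$.
\end{proof}

Let $(\Psi_i)$ be a nonempty chain of admissible maps satisfying (\ref{sub}), and let $\Psi$ be its limit. Then
\[
\Psi_i(x,\alpha\beta)\preceq\Psi_i(\Psi_i(x,\alpha),\beta)\preceq\Psi_i(\Psi(x,\alpha),\beta)\preceq\Psi(\Psi(x,\alpha),\beta),
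\]
so $\Psi$ satisfies (\ref{sub}) too. By Zorn's lemma, there is a maximal admissible map satisfying (\ref{sub}). From now on $\Psi$ denotes this map.

For a finite set $\pi\subseteq(0,\infty)$, cut each input at the points of $\pi\cap(0,|\alpha|)$ to get $\alpha=\alpha^1\cdots\alpha^m$, and set
\[
\Psi^\pi(x,\alpha)=\Psi\big(\cdots\Psi(\Psi(x,\alpha^1),\alpha^2)\cdots,\alpha^m\big).
\]
Ordered inputs are cut at the same times, and concatenations of Filippov solutions are Filippov solutions. Hence $\Psi^\pi$ is admissible. By (\ref{sub}) and $(M)$, adding a point to $\pi$ can only increase $\Psi^\pi$. The net $(\Psi^\pi)$ therefore increases to an admissible map $\Phi\succeq\Psi$.

Let $\alpha$ and $\beta$ have positive length, let $|\alpha|\in\pi$, and put $\pi'=(\pi-|\alpha|)\cap(0,\infty)$. Then
\[
\Psi^\pi(x,\alpha\beta)=\Psi^{\pi'}(\Psi^\pi(x,\alpha),\beta)\preceq\Phi(\Phi(x,\alpha),\beta).
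\]
Passing to the limit in $\pi$ shows that $\Phi$ satisfies (\ref{sub}); the case of an empty input is trivial. By maximality, $\Phi=\Psi$. Consequently
\[
\Psi(\Psi(x,\alpha),\beta)=\Psi^{\{|\alpha|\}}(x,\alpha\beta)\preceq\Phi(x,\alpha\beta)=\Psi(x,\alpha\beta).
\]
Since $K$ is pointed, equality holds in (\ref{sub}). This proves Theorem \ref{gen}.

\subsection{Estimates for Directionally Monotone Maps}

Call a set $\PP\subseteq\R^n\times\R^n$ \emph{elliptic} if for all nonzero $\xi,a\in\R^n$ there is a pair $(v,\ell)\in\PP$ with $\ip{\xi}{v}\ip{\ell}{a}\ne0$. A map $g$ from a ball into $\R^n$ is \emph{$\PP$-monotone} if $s\mapsto\ip{\ell}{g(x+sv)}$ is nondecreasing on its domain for all $x$ and all $(v,\ell)\in\PP$. Adding a constant vector to $g$ preserves this property. By (\ref{dq}), the displacements $\phi^u_t(x)-x$ of a monotone system are $\PP_K$-monotone.

\begin{lemma}\label{ell}
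If $K$ has no half-line summand, then $\PP_K$ is elliptic.
\end{lemma}

\begin{proof}
Suppose that $\xi,a\ne0$ and $\ip{\xi}{v}\ip{\ell}{a}=0$ for all $(v,\ell)\in\PP_K$. Set $Px=\ip{\xi}{x}a$. Both linear fields $\pm P$ satisfy (\ref{T}), so Lemma \ref{smooth} gives $\exp(tP)K\subseteq K$ for all $t\in\R$.

Choose $x\in K$ with $\ip{\xi}{x}\ne0$. If $\ip{\xi}{a}=0$, then $K$ contains the line $x+t\ip{\xi}{x}a$, which is impossible. We may thus rescale so that $\ip{\xi}{a}=1$. Then $P$ is a projection and $\exp(tP)=I-P+\exp(t)P$. Letting $t\to-\infty$ gives $(I-P)K\subseteq K$. Dividing by $\exp(t)$ and letting $t\to\infty$ gives $PK\subseteq K$. Hence $K$ is the direct sum of $PK$ and $(I-P)K$. The first summand is a nonzero pointed cone in $\R a$, so it is a half-line.
\end{proof}

For the rest of this subsection, let $\PP$ be elliptic. Rescaling $v$ and $\ell$ by positive numbers does not affect monotonicity. By compactness of the unit sphere, we obtain finitely many pairs of unit vectors $(v_j,\ell_j)$, rescaled from pairs in $\PP$, and a number $\kappa\in(0,1]$ such that
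\begin{equation}\label{kappa}
\max_j|\ip{\xi}{v_j}\ip{\ell_j}{a}|\ge\kappa\|\xi\|\,\|a\|\qquad\text{for all }\xi,a\in\R^n.
\end{equation}
The positive constants $c_0$ and $C$ below depend only on these data, and $C$ may change from line to line. The next lemma says that a large value at one point spreads to a fixed fraction of each surrounding ball.

\begin{lemma}\label{spread}
If $g$ is $\PP$-monotone on $B(x,r)$, then
\begin{equation}\label{quant}
\vol\{y\in B(x,r):\|g(y)\|\ge\kappa^n\|g(x)\|\}\ge c_0r^n.
\end{equation}
If $g$ is also measurable, then it is locally bounded and
\begin{equation}\label{mean}
\|g(x)\|^2\le Cr^{-n}\int_{B(x,r)}\|g(y)\|^2\,dy.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $x=0$, $r=n+1$, and $g(0)\ne0$. Let $E$ be a Borel set containing the set in (\ref{quant}). Call a list $J=(j_1,\ldots,j_k)$ \emph{free} if $v_{j_1},\ldots,v_{j_k}$ are linearly independent. For free lists of length $n$, let $I_J=1_E$. For shorter free lists, define recursively
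\[
I_J(y)=\sum_{j:\ (J,j)\text{ free}}\ \int_{-1}^1I_{(J,j)}(y+sv_j)\,ds.
\]
We show by downward induction on the length $k$ of $J$ that
\[
\|y\|\le k\ \text{ and }\ \|g(y)\|\ge\kappa^k\|g(0)\|\quad\Longrightarrow\quad I_J(y)\ge1.
\]
For $k=n$, this holds by the choice of $E$. For $k<n$, choose a unit vector $\xi$ orthogonal to $v_{j_1},\ldots,v_{j_k}$ and apply (\ref{kappa}) with $a=g(y)$. We obtain an index $j$ with $\ip{\xi}{v_j}\ne0$ and $|\ip{\ell_j}{g(y)}|\ge\kappa\|g(y)\|$. The list $(J,j)$ is then free. By monotonicity, $\|g(y+sv_j)\|\ge\kappa\|g(y)\|$ holds for all $s\in[0,1]$ if $\ip{\ell_j}{g(y)}>0$, and for all $s\in[-1,0]$ otherwise. The induction hypothesis now gives $I_J(y)\ge1$.

For the empty list, a linear change of variables yields
\[
1\le I_\emptyset(0)\le\vol(E)\sum|\det(v_{j_1},\ldots,v_{j_n})|^{-1},
\]
where the sum is over free lists of length $n$. This proves (\ref{quant}), and (\ref{mean}) follows by integration.

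Finally, let $g$ be measurable on a ball $B(z,2\rho)$ in its domain. Choose $M$ so large that $\{\|g\|\ge M\}$ occupies volume less than $c_0\rho^n$ in that ball. Then (\ref{quant}) gives $\kappa^n\|g\|<M$ on $B(z,\rho)$.
\end{proof}

Write $\osc(g;y,\eps)=\diam g(B(y,\eps))$. Since the balls are open, this is lower semicontinuous in $y$, and hence measurable.

\begin{lemma}\label{osclem}
Let $g$ be measurable and $\PP$-monotone on $B(x,r)$, with $\|g\|\le M$. Then for $0<\eps\le r/8$,
\begin{equation}\label{oscest}
r^{-n}\int_{B(x,r/2)}\osc(g;y,\eps)^2\,dy\le CM^2\,\frac{\eps}{r}.
\end{equation}
In particular, every measurable $\PP$-monotone map is continuous a.e.
\end{lemma}

\begin{proof}
We may assume that $x=0$ and $r=M=1$. Let $G=\chi g$, where $\chi$ is a fixed smooth cutoff that equals $1$ on $B_{3/4}$ and has compact support in $B_1$. On each line parallel to $v_j$, the function $\ip{\ell_j}{G}$ is the product of $\chi$ and a bounded monotone function. Its supremum and total variation on that line are thus at most $C$. Integrating over the lines that meet $B_1$ gives
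\[
\int|\ip{\ell_j}{G(y+sv_j)-G(y)}|^2\,dy\le Cs\qquad(s>0).
\]
Apply Plancherel's theorem and average over $s\in(0,\eps)$. For $\theta=\ip{\xi}{v_j}$, the average of $|\exp(is\theta)-1|^2$ is $2(1-\sin(\eps\theta)/(\eps\theta))$. This is at least a fixed positive multiple of
\[
\min\{1,\eps^2\theta^2\}\ \ge\ \frac{\theta^2}{\|\xi\|^2}\min\{1,\eps^2\|\xi\|^2\}.
\]
Sum over $j$, and apply (\ref{kappa}) to the real and imaginary parts of $\widehat G(\xi)$. The result is
\[
\int\min\{1,\eps^2\|\xi\|^2\}\,\|\widehat G(\xi)\|^2\,d\xi\le C\eps.
\]
By Plancherel's theorem again,
\begin{equation}\label{transl}
\int\|G(y+z)-G(y)\|^2\,dy\le C\eps\qquad\text{for }\|z\|\le2\eps.
\end{equation}
For $y\in B_{1/2}$ and $y'\in B(y,\eps)$, apply (\ref{mean}) to $g-g(y)$ on $B(y',\eps)\subseteq B(y,2\eps)\subseteq B_{3/4}$. This gives
\[
\osc(g;y,\eps)^2\le C\eps^{-n}\int_{B_{2\eps}}\|G(y+z)-G(y)\|^2\,dz.
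\]
Integrating in $y$ and using (\ref{transl}) proves (\ref{oscest}). For the last assertion, use local boundedness and let $\eps\downarrow0$.
\end{proof}

\subsection{Differentiation of the Transition Map}

Theorem \ref{main} needs only the case $\lambda=0$ of the next result. The general case is used in Section \ref{volume}.

\begin{proposition}\label{diff}
Let $\phi$ be a monotone control system, let $\PP$ be elliptic, and let $\lambda\ge0$. Assume that for each $u\in U$, every point of $X$ is the center of a ball on which
\[
g_t(x)=\phi^u_t(x)-x+\lambda tx
\]
is $\PP$-monotone for all small $t>0$. Then $\phi$ has a regular generator.
\end{proposition}

The proof occupies this subsection. Fix $u$ and write $\phi_t=\phi^u_t$. We first note that $\phi_t$ tends to the identity uniformly on compact sets as $t\downarrow0$. Indeed, let $x\in X$ and let $\delta>0$ be small. By $(S_2)$, the two points $\phi_t(x\pm\delta e)$ lie in $[x-2\delta e,x+2\delta e]$ for all small $t$. By $(S_3)$ and $(M)$, the whole neighborhood $[x-\delta e,x+\delta e]$ of $x$ is then mapped into that interval, whose diameter is $O(\delta)$.

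Fix a point of $X$. After a translation and a dilation, we may assume that it is the origin and that $\overline{B_4}\subseteq X$. We may also assume that $g_t$ is defined, bounded, and $\PP$-monotone on $B_4$ for $0<t\le T$. It is measurable by Lemma \ref{lav}. For $\rho\le4$, set
\[
\omega(t,\rho)=(1+4\lambda)t+\sup\{\|\phi_s(x)-x\|:0\le s\le t,\ x\in B_\rho\}.
\]
This is nondecreasing in both variables, and $\omega(t,4)\to0$ as $t\downarrow0$. Moreover, $\|g_t\|\le\omega(t,\rho)$ on $B_\rho$.

\begin{claim}\label{key}
There is a constant $C_1\ge1$ with the following property. If $0<h\le t\le T$, $\rho>0$, $\rho+r\le4$, and $\eps:=\omega(t,\rho+r)\le r/8$, then
\begin{equation}\label{keyineq}
\omega(h,\rho)\le C_1\frac ht\,\eps+C_1\sqrt{\frac{\eps}{r}}\ \omega(h,\rho+r).
\end{equation}
\end{claim}

\begin{proof}
Let $x\in B_\rho$, $0<s\le h$, and $N=\lfloor t/s\rfloor\ge t/(2h)$. For $y\in B(x,r/2)$, the points $y_i=\phi_{is}(y)$, $0\le i\le N$, lie in $B(y,\eps)\subseteq B(x,r)$. By $(S_1)$, we have $y_{i+1}-y_i=g_s(y_i)-\lambda sy_i$. Summing gives
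\[
Ng_s(y)=y_N-y+\lambda s\sum_{i<N}y_i-\sum_{i<N}\big(g_s(y_i)-g_s(y)\big).
\]
Since $(1+4\lambda)h\le h\eps/t$, it follows that
\[
\|g_s(y)\|\le3h\eps/t+\osc(g_s;y,\eps).
\]
Insert this bound into (\ref{mean}) on $B(x,r/2)$, and use (\ref{oscest}) with $M=\omega(h,\rho+r)$. We get
\[
\|g_s(x)\|\le Ch\eps/t+C\sqrt{\eps/r}\ \omega(h,\rho+r).
\]
Finally, $(1+4\lambda)h+\|\phi_s(x)-x\|\le\|g_s(x)\|+2h\eps/t$. Taking the supremum over $s$ and $x$ proves the claim.
\end{proof}

The last term of (\ref{keyineq}) involves a larger ball, so it cannot be absorbed directly. We iterate over nested balls, as is usual in elliptic regularity theory. A first iteration gives H\"older continuity in time, and a second one uses this to reach a Lipschitz bound.

\begin{claim}\label{lip}
There are $L,t_0>0$ such that $\|\phi_h(x)-x\|\le Lh$ for all $x\in B_2$ and $0<h\le t_0$.
\end{claim}

\begin{proof}
Put $A=4C_1$ and $r_j=2^{-j-1}$. Choose $t_0\in(0,T]$ with $\omega(t_0,4)\le A^{-2}r_0$, and set $t_j=A^{-j}t_0$. We first show that
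\begin{equation}\label{holder}
\omega(t_j,3+2^{-j})\le A^{-2}r_j\qquad(j\ge0).
\end{equation}
This holds for $j=0$. If it holds for $j$, apply (\ref{keyineq}) with $t=t_j$, $h=t_{j+1}$, $\rho=3+2^{-j-1}$, and $r=r_j$. Here $\eps\le A^{-2}r_j\le r_j/8$, and each term on the right is at most $\eps/4$. This gives (\ref{holder}) for $j+1$.

Now fix an integer $k$ with $2^{-k}\le A^{-2}$. Let $0<h\le t_0$ and $m_j=\omega(h,3-2^{-j})$, so that $m_j\le1$. We assert that
\begin{equation}\label{rec}
m_j\le\frac{h}{t_{j+k}}+\frac{m_{j+1}}{4A}\qquad(j\ge0).
\end{equation}
If $h>t_{j+k}$, this follows from $m_j\le1$. Otherwise, apply (\ref{keyineq}) with $t=t_{j+k}$, $\rho=3-2^{-j}$, and $r=r_j$. By (\ref{holder}), $\eps\le A^{-2}r_{j+k}\le A^{-4}r_j$. Hence $C_1\eps\le1$ and $C_1\sqrt{\eps/r_j}\le1/(4A)$, which proves (\ref{rec}). Since the $m_j$ are bounded, iteration gives
\[
\omega(h,2)=m_0\le\sum_{j\ge0}(4A)^{-j}\,\frac{hA^j}{t_k}\le\frac{2h}{t_k}.\qedhere
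\]
\end{proof}

Set $f_h(x)=(\phi_h(x)-x)/h$.

\begin{claim}\label{conv}
For all $y\in B_{1/2}$ outside a set of $\sigma$-finite $\mathcal H^{n-1}$ measure, $f_t(z)$ has a limit as $t\downarrow0$ and $z\to y$.
\end{claim}

\begin{proof}
For $h\le t_0$, the map $f_h(x)+\lambda x$ is $\PP$-monotone on $B_2$ and bounded there by $L+2\lambda$. By Lemma \ref{osclem}, there is a constant $C_2$, independent of $h$, with
\begin{equation}\label{unif}
\int_{B_1}\osc(f_h;y,\eps)^2\,dy\le C_2\eps\qquad(0<\eps\le1/4).
\end{equation}
For $y\in B_1$ and small $\delta>0$, let
\[
\sigma(y,\delta)=\diam\{f_t(z):0<t<\delta,\ z\in B(y,\delta)\}.
\]
This is lower semicontinuous in $y$. Take $t$ and $z$ as in this definition, let $h<t$, and put $N=\lfloor t/h\rfloor$. Then $f_{Nh}(z)$ is the average of $f_h$ over the points $\phi_{ih}(z)$, $0\le i<N$. These points lie in $B(y,(L+1)\delta)$. Also, $f_{Nh}(z)\to f_t(z)$ as $h\downarrow0$, by $(S_2)$. A set and its convex hull have the same diameter, so
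\[
\sigma(y,\delta)\le\liminf_{k\to\infty}\ \osc\big(f_{1/k};y,(L+1)\delta\big).
\]
By Fatou's lemma and (\ref{unif}), $\int_{B_1}\sigma(y,\delta)^2\,dy\le C_2(L+1)\delta$.

For $\eta>0$, let $Z_\eta$ be the set of $y\in B_{1/2}$ such that $\sigma(y,\delta)\ge\eta$ for all small $\delta$. Then $\sigma(\cdot,\delta)\ge\eta$ on $B(y,\delta)$ for each $y\in Z_\eta$. A maximal $2\delta$-separated subset of $Z_\eta$ therefore has $O(\delta^{1-n})$ points. The balls of radius $2\delta$ about these points cover $Z_\eta$, so $\mathcal H^{n-1}(Z_\eta)<\infty$. The required limit exists outside $\bigcup_mZ_{1/m}$.
\end{proof}

We now return to the original coordinates and define
\[
f(x,u)={\textstyle\lim^*_k}\ k\big(\phi^u_{1/k}(x)-x\big)\qquad(x\in X,\ u\in U).
\]
By Claim \ref{lip}, this is finite and locally bounded in $x$. At every point where the limit in Claim \ref{conv} exists, $f(\cdot,u)$ is continuous and (\ref{limit}) holds. Covering $X$ by countably many balls proves $(R_1)$. Since $T_K(y-x)$ is closed, (\ref{dq}) proves $(R_3)$.

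Let $y$ be a trajectory, restricted to an interval on which the input equals $u$. Its range is compact. By $(S_1)$ and Claim \ref{lip}, applied in finitely many balls, $\|y(t+h)-y(t)\|\le L'h$ for some $L'$ and all small $h$, uniformly in $t$. Thus $y$ is Lipschitz. At each interior time where it is differentiable,
\[
\dot y(t)=\lim_{k\to\infty}k\big(\phi^u_{1/k}(y(t))-y(t)\big)=f(y(t),u).
\]
Inputs have finitely many steps, so $(R_2)$ follows. This proves Proposition \ref{diff}.

\subsection{Proof of Theorem \ref{main}}

Suppose that $K$ has no half-line summand. Then $\PP_K$ is elliptic by Lemma \ref{ell}. By (\ref{dq}), every monotone system satisfies the hypothesis of Proposition \ref{diff} with $\PP=\PP_K$ and $\lambda=0$. This proves (i).

If $f$ is as in (ii), then each $f(\cdot,u)$ is $\PP_K$-monotone on every ball in $X$. By Lemmas \ref{spread} and \ref{osclem}, it is locally bounded and continuous a.e. Corollary \ref{pw} now proves (ii).

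If $K$ has a half-line summand, take the flow of Example \ref{singular}, ignore the inputs, and keep the trajectory segments that stay in $X$. This system has the stated properties, and the proof is complete.

\section{Generators under a Volume Bound}\label{volume}

\subsection{Background and Statement of Results}

The flow in Example \ref{singular} becomes a translation after a change of the first coordinate. For the orthant, the failure of differentiability cannot always be repaired in this way.

\begin{example}
Let $K=[0,\infty)^2$, and let $h$ be as in Example \ref{singular}. Set $\phi_t(s,z)=(s+tz,z)$ for $z\ge0$ and $\phi_t(s,z)=(h(h^{-1}(s)+tz),z)$ for $z\le0$. This is a continuous monotone flow. Suppose that an increasing homeomorphism $q$ of the first axis made all trajectories absolutely continuous. Then $q$ and $q\circ h$ would be locally absolutely continuous, so both would map null sets to null sets. But $h$ maps a set of full measure to a null set. The whole range of $q\circ h$ would then be null, which is impossible.
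\end{example}

An additional hypothesis is therefore needed for such cones. For $c\ge0$, consider the condition
\begin{itemize}
\item[$(V_c)$] $\vol\{x:(x,\alpha)\in\D,\ \phi(x,\alpha)\in E\}\le\exp(c|\alpha|)\vol E$ for every input $\alpha$ and every $E\subseteq\R^n$.
\end{itemize}
For smooth fields it is equivalent to $\operatorname{div}f\ge-c$. It does not limit expansion and does not imply continuity in the state. For instance, Example \ref{jump} satisfies $(V_0)$.

\begin{theorem}\label{volthm}
Let $K$ be any cone allowed in Section \ref{hyp}, and let $c\ge0$.
\begin{itemize}
\item[(i)] Every monotone control system satisfying $(V_c)$ has a regular generator $f$, and $\operatorname{div}f(\cdot,u)\ge-c$ in the sense of distributions for each $u$.
\item[(ii)] Conversely, let each $f(\cdot,u)$ be measurable and locally bounded, with $\operatorname{div}f(\cdot,u)\ge-c$, and let (\ref{T}) hold almost everywhere. Then $f$ is a generator of a monotone control system satisfying $(V_c)$.
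\end{itemize}
\end{theorem}

For the orthant and fields with $\partial_jf_i\ge-C\delta_{ij}$, monotone flows with a volume bound were constructed in \cite{LS23}. The main point of Theorem \ref{volthm} is part (i). Part (ii) shows that the conditions it produces describe the class of generators exactly.

\subsection{Proof of Theorem \ref{volthm}}

We obtain an elliptic family from the volumes of order intervals. For $v\in\intr K$, let $W(v)=\log\vol[0,v]$. Then $W(sv)=W(v)+n\log s$ for $s>0$. Since $[0,v]+[0,v']\subseteq[0,v+v']$, the Brunn--Minkowski inequality shows that $W$ is concave. Set
\[
\PP_W=\{(v,\nabla W(v)):W\text{ is differentiable at }v\in\intr K\}.
\]

\begin{lemma}\label{vollem}
The set $\PP_W$ is elliptic. Every monotone system satisfying $(V_c)$ satisfies the hypothesis of Proposition \ref{diff} with $\PP=\PP_W$ and $\lambda=c/n$.
\end{lemma}

\begin{proof}
Let $v_0$ be a boundary point of $K$, and choose $\ell_0\in K^*\setminus\{0\}$ with $\ip{\ell_0}{v_0}=0$. For $v\in K$ near $v_0$, the intervals $[0,v]$ are uniformly bounded and lie in the slab $0\le\ip{\ell_0}{\cdot}\le\ip{\ell_0}{v}$. Hence $\vol[0,v_0]=0$, and $W(v)\to-\infty$ as $v\to v_0$.

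Suppose that $\xi,a\ne0$ and $\ip{\xi}{v}\ip{\ell}{a}=0$ on $\PP_W$. Then $\ip{\nabla W}{a}=0$ a.e. Since $W$ is locally Lipschitz, it is constant on each chord of $\intr K$ parallel to $a$. But $K$ contains no line, so such a chord has an endpoint on the boundary. This contradiction proves ellipticity.

Fix $u$. About a given point of $X$, take a ball so small that all order intervals with endpoints in it lie in one compact subset of $X$. Let $t$ be small enough that $\phi_t=\phi^u_t$ is defined on that subset. Let $(v,\ell)\in\PP_W$, and let $x$ and $y=x+sv$ lie in the ball, with $s>0$. By $(M)$, $\phi_t$ maps $[x,y]$ into $[\phi_t(x),\phi_t(y)]$. By $(V_c)$, the latter interval has volume at least $\exp(-ct)\vol[0,sv]$. In particular, $\phi_t(y)-\phi_t(x)\in\intr K$. Concavity and the identity $\nabla W(sv)=\ell/s$ give
\[
-ct\le W\big(\phi_t(y)-\phi_t(x)\big)-W(sv)\le s^{-1}\ip{\ell}{\phi_t(y)-\phi_t(x)-sv}.
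\]
Since $\ip{\ell}{v}=n$, this says that $\ip{\ell}{g_t(y)-g_t(x)}\ge0$ when $\lambda=c/n$.
\end{proof}

Lemma \ref{vollem} and Proposition \ref{diff} give the regular generator in (i). Let $\zeta\ge0$ be smooth with compact support in $X$, and let $Q\subseteq X$ be a compact neighborhood of that support. For small $t$, condition $(V_c)$ gives
\[
\int_Q\zeta(\phi^u_t(x))\,dx\le\exp(ct)\int_Q\zeta(x)\,dx.
\]
Subtract $\int_Q\zeta$, divide by $t$, and let $t\downarrow0$. Claim \ref{lip} justifies dominated convergence. We get $\int\ip{\nabla\zeta}{f(\cdot,u)}\le c\int\zeta$, which completes the proof of (i).

For (ii), we need to know that volume bounds survive the limits taken in Section \ref{genproof}.

\begin{lemma}\label{closed}
Let $(S_i)$ be a net of order preserving maps that converges pointwise to $S$ on an open set $O$. Assume that each compact subset of $O$ is eventually in the domain of $S_i$. If $\vol S_i^{-1}(E)\le\gamma\vol E$ for all $i$ and $E$, then the same bound holds for $S:O\to\R^n$.
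\end{lemma}

\begin{proof}
It suffices to consider open $E$. Let $x\in S^{-1}(E)$ be a continuity point of $S$. Choose $\eta>0$ with $J=[S(x)-\eta e,S(x)+\eta e]\subseteq E$. Then choose $\delta>0$ with $[x-\delta e,x+\delta e]\subseteq O$ and $S(x\pm\delta e)\in\intr J$. Eventually $S_i(x\pm\delta e)\in J$, and then $S_i$ maps all of $[x-\delta e,x+\delta e]$ into $E$. Every compact set of such points $x$ therefore lies in some $S_i^{-1}(E)$, and has volume at most $\gamma\vol E$. The conclusion follows from Lemma \ref{lav} and inner regularity.
\end{proof}

Let $f$ be as in (ii), and use the notation of Section \ref{genproof}. Since $\operatorname{div}f^k\ge-c$, Liouville's formula shows that $\psi^k$ satisfies $(V_c)$. By Lemma \ref{closed}, so do $\psi$ and $\psi^+$. The bound passes to limits of nets of admissible maps by the same lemma, and from $\Psi$ to $\Psi^\pi$ by composition. We may therefore add $(V_c)$ to the definition of admissibility in Section \ref{genproof}. That proof then yields a monotone system of Filippov solutions that satisfies $(V_c)$.

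It remains to identify its generator. Apply Lemma \ref{vollem} to $\psi^k$, divide by $t$, and let $t\downarrow0$. This shows that $f^k(x,u)+(c/n)x$ is $\PP_W$-monotone locally, and hence on every ball in $X_k$. These maps are locally bounded, uniformly in $k$. Since $f^k(\cdot,u)\to f(\cdot,u)$ a.e., we have
\[
\diam F(y,u)\le\liminf_{k\to\infty}\ \osc\big(f^k(\cdot,u);y,\eps\big)
\]
for all small $\eps>0$. By Lemma \ref{osclem} and Fatou's lemma, the integral of $(\diam F(\cdot,u))^2$ over a small fixed ball is $O(\eps)$, and is therefore zero. Thus $F(y,u)=\{f(y,u)\}$ for a.e.\ $y$. At such points every Filippov solution has initial velocity $f(y,u)$. This proves Theorem \ref{volthm}.

\appendix
\section{Background on Cones and Filippov Solutions}

Because $K$ is closed and pointed, order intervals are compact, and $\diam[x,y]$ is at most a constant multiple of $\|y-x\|$. The intervals $[x-\delta e,x+\delta e]$, $\delta>0$, form a base of neighborhoods of $x$. We use the following special case of a theorem of Lavri\v c \cite{L97}.

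\begin{lemma}\label{lav}
An order preserving map from an open subset of $\R^n$ into $\R^n$ is locally bounded and continuous a.e. In particular, it is measurable.
\end{lemma}

The next lemma is the classical comparison theorem (cf.\ \cite{AS03,V72}). We include the usual proximal argument because our sets $X$ and $U$ are arbitrary.

\begin{lemma}\label{smooth}
If each $f(\cdot,u)$ is locally Lipschitz on an open set and (\ref{T}) holds there, then the transition map of (\ref{ode}) satisfies $(M)$.
\end{lemma}

\begin{proof}
Let $x(\cdot)$ and $y(\cdot)$ be solutions with inputs $\alpha\preceq\beta$ and $x(0)\preceq y(0)$. Let $v(t)$ be the closest point of $K$ to $y(t)-x(t)$, and let $\ell=v-(y-x)$. Then $(v,\ell)\in\PP_K$ and $x+v=y+\ell$. As long as $\|\ell\|$ is small, (\ref{T}) gives, for a.e.\ $t$,
\[
\frac12\frac{d}{dt}\|\ell\|^2=\ip{\ell}{f(x,\alpha)-f(y,\beta)}\le\ip{\ell}{f(y+\ell,\beta)-f(y,\beta)}\le L\|\ell\|^2,
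\]
where $L$ is a Lipschitz constant near the range of $y$. Since $\ell(0)=0$, Gronwall's inequality gives $\ell\equiv0$.
\end{proof}

Let each $f(\cdot,u)$ be measurable and locally bounded. Then $F(\cdot,u)$ is upper semicontinuous with nonempty compact convex values, and $f(x,u)\in F(x,u)$ for a.e.\ $x$. By upper semicontinuity, if $F(x,u)$ is a single vector, then that vector is the initial velocity of every Filippov solution from $x$ with constant input $u$. The mollifications of Section \ref{genproof} satisfy $f^k(x,u)\in\overline{\rm co}\,F(B(x,1/k),u)$. The compactness and continuous dependence theorems of \cite[\S\S7--8]{F88}, applied in turn on each step of the input, give the following statement.

\begin{lemma}\label{fil}
Let $(x,\alpha)\in\D_f$. Then $\Traj(x,\alpha)$ is nonempty and compact in the uniform norm. For every $\eps>0$, there is a $\delta>0$ with the following property. If $\|x'-x\|<\delta$ and $k>1/\delta$, then every noncontinuable Filippov solution from $x'$, and the solution of $\dot y=f^k(y,\alpha(t))$ from $x'$, exists on $[0,|\alpha|]$ and lies within uniform distance $\eps$ of $\Traj(x,\alpha)$. In particular, $\{x:(x,\alpha)\in\D_f\}$ is open.
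\end{lemma}

\end{document}
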